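\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TF}{\texttt{TF}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Proof and a Correction of the Context-Window Bound for In-Context Uncertainty Quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer pretrained on $n$ sequences of length $T$ is fitted to $nT$ dependent predictions. For a context window $S$, Liu, Cai, Chen and Li (2024) state an excess risk bound of $\tO(\sqrt{\min\{S,T\}/(nT)})$, using Markov chain concentration and PAC-Bayes arguments. Their argument controls the risk conditional on the training tasks, whereas their statement concerns a new task. We prove the conditional bound at the same rate and under the same assumptions, using only Hoeffding's inequality, a grid, and one short lemma. The same proof bounds the risk on a new task, with one more term, of order at most $\tO(1/\sqrt n)$. This term cannot be removed: we construct linear regression problems on which every estimator in the Transformer class has excess risk $\Omega(1/\sqrt n)$ with constant probability, for all $S$ and $T$. The original statement, read literally, is therefore false when $S\ll T$, and the corrected bound has the optimal worst-case order.
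\end{abstract}

\section{Introduction}

In-context learning (ICL) is the ability of a pretrained model to predict from examples supplied in its prompt. A basic statistical question is how much pretraining data this takes, and whether longer sequences can substitute for more tasks. \citet{liu} study the question for Transformers that predict a mean and a standard deviation from the last $S$ examples. Their main result, Theorem 3.2,\footnote{All references to that paper concern the text of arXiv:2405.15115. The abstract of the 2025 journal version announces the same rate; we have not examined its full text.} asserts that with probability at least $1-\delta$ the empirical risk minimizer $\hat\theta$ satisfies
\begin{equation}\label{eq:claim}
R(\hat\theta)-R(\theta^*)\le\tO\Big(\sqrt{\min\{S,T\}/(nT)}\Big),
\end{equation}
where $\theta^*$ minimizes the population risk $R$.

This note gives an elementary proof of that rate and determines when it is valid. The symbol $R$ has two meanings in \citet{liu}. In the statement it is the risk on a new task, and in the proof it is the risk on new sequences from the training tasks. We prove \eqref{eq:claim} in full under the second meaning. \emph{Under the first meaning we do not prove \eqref{eq:claim} for all $S$ and $T$, because it is false.}

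The note makes two contributions.

- We give a short proof of the conditional bound, and of the new-task bound with an additional between-task term (Theorem \ref{thm:upper}). The latter implies \eqref{eq:claim} as written whenever $S=\Omega(T)$. The proof needs no Markov chain, mixing time, change of measure, or recursion for layerwise constants.

- We show that the additional term is necessary, within the architecture and assumptions of \citet{liu} (Theorem \ref{thm:lower}). Up to logarithms, the worst-case new-task rate is $1/\sqrt n$ for every context window.

Further attribution is given in Section \ref{app:related}.

\section{Problem Setup}\label{sec:setup}

A \emph{task} $\tau=(f,\sigma)$ consists of a regression function on $\R^d$ and a noise level. We draw i.i.d.\ tasks $\tau_1,\dots,\tau_n$ and set
\[
y^{(i)}_t=f_i\big(x^{(i)}_t\big)+\sigma_i\epsilon^{(i)}_t,\qquad i\le n,\quad t\le T.
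\]
The covariates $x_t^{(i)}\sim\mathcal P_{\mathcal X}$ and the noises $\epsilon_t^{(i)}\sim\mathcal P_\epsilon$ are independent of each other and of the tasks. The noise has mean zero and variance one. With a context window $S\ge1$, the prompt at time $t$ is
\[
H_t=(x_{t_0},y_{t_0},\dots,x_{t-1},y_{t-1},x_t),\qquad t_0=\max\{1,t-S\}.
\]
The Transformer $\TF_\theta$, with $\theta\in\Theta\subset\R^D$, maps a prompt to a pair $(\hat y,\hat\sigma)$. Its weights are bounded by $B$ and its input tokens by $B_H$. Section \ref{app:model} gives the model and these assumptions in full; both are those of \citet{liu}. The loss and the empirical risk are
\[
\ell\big((\hat y,\hat\sigma),y\big)=\log\hat\sigma+\frac{(y-\hat y)^2}{2\hat\sigma^2},
\qquad
r(\theta)=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\ell_{i,t}(\theta),
\]
where $\ell_{i,t}(\theta)=\ell(\TF_\theta(H_t^{(i)}),y_t^{(i)})$. Let $\hat\theta$ be any measurable minimizer of $r$ over $\Theta$.

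The notation $\tO$ hides logarithms of $n,T,1/\delta$ and constants that depend only on the architecture, $B$ and $B_H$. The original proof suppresses such constants as well.

\subsection{Motivation for distinguishing two risks}

Let $R_\tau(\theta)=\E[\frac1T\sum_{t}\ell(\TF_\theta(H_t),y_t)\mid\tau]$ be the risk on a new sequence from task $\tau$. The \emph{conditional risk} and the \emph{new-task risk} are
\[
R_n(\theta)=\frac1n\sum_{i=1}^nR_{\tau_i}(\theta),\qquad R(\theta)=\E_\tau R_\tau(\theta).
\]
From now on $R$ has only this meaning, and $\theta^*$ minimizes it over $\Theta$.

The proof in \citet[Appendix D.2]{liu} conditions on $\tau_1,\dots,\tau_n$, so its concentration step compares $r$ with $R_n$. It ends by averaging over the tasks. However, the identity $\E R_n(\theta)=R(\theta)$ holds for a fixed $\theta$ and cannot be applied to $\hat\theta$, which depends on those tasks. The cost of passing from $R_n$ to $R$ is controlled by the between-task variation
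\[
V=\sup_{\theta\in\Theta}\ \operatorname*{ess\,sup}_{\tau}\ |R_\tau(\theta)-R(\theta)|.
\]

\section{In-Context Learning with a Finite Context Window}\label{sec:upper}

The upper bound uses one fact about the Transformer.

\begin{lemma}[Regularity of the loss]\label{lem:regular}
Under Assumptions \ref{ass:theta} and \ref{ass:input}, there are constants $C$ and $K$ such that, for every admissible prompt $H$ of any length, every admissible label $y$, and all $\theta,\theta'\in\Theta$,
\[
|\ell(\TF_\theta(H),y)|\le C,\qquad
|\ell(\TF_\theta(H),y)-\ell(\TF_{\theta'}(H),y)|\le K\|\theta-\theta'\|_\infty .
\]
These constants depend only on the architecture, $B$ and $B_H$.
\end{lemma}

In particular $V\le2C$. The main result follows.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:theta} and \ref{ass:input} hold, and let $\delta\in(0,1)$. Put
\[
m=\min\{S+1,T\},\qquad
u=D\log(nT)+\log\frac{2(m+1)}{\delta},\qquad
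\varepsilon=2C\sqrt{\frac{2mu}{nT}}+\frac{8KB}{nT}.
\]
With probability at least $1-\delta$, both of the following hold:
\begin{align}
R_n(\hat\theta)-\min_{\theta\in\Theta}R_n(\theta)&\le\varepsilon=\tO\Big(\sqrt{\min\{S,T\}/(nT)}\Big),\label{eq:cond}\\
R(\hat\theta)-R(\theta^*)&\le\varepsilon+2V\sqrt{2u/n}.\label{eq:new}
\end{align}
\end{theorem}

Inequality \eqref{eq:cond} is the conditional form of \eqref{eq:claim}, and it holds against every comparator, including $\theta^*$. Inequality \eqref{eq:new} gives the literal form whenever $V=\tO(\sqrt{\min\{S,T\}/T})$. This condition is automatic if $S=\Omega(T)$.

\medskip
\noindent\textbf{Proof sketch.} Sort the $nT$ losses by $t$ modulo $m$. Losses in the same class read disjoint data, so they are independent given the tasks. Apply Hoeffding's inequality to each class at each point of a grid in $\Theta$, and once more to the $n$ tasks. Lemma \ref{lem:regular} extends the estimates from the grid to $\Theta$. The lemma itself holds because attention is a ratio of two averages, and averaging preserves bounds and Lipschitz constants. The complete proofs are in Sections \ref{app:upper} and \ref{app:lemma}.

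\medskip
\noindent\textbf{Comparison with previous results.} The only earlier argument we know for this bound is that of \citet{liu}. It proves thirteen auxiliary lemmas, and it invokes the Markov chain inequality of \citet{paulin} and the Donsker--Varadhan formula. Here the residue classes replace its two lemmas on Markov chains, the grid replaces its four lemmas on distributions over $\Theta$, and Lemma \ref{lem:regular} replaces its seven boundedness and Lipschitz lemmas. The only result we quote is Hoeffding's inequality for independent variables. In both proofs the loss bound multiplies the leading term, and the Lipschitz constant enters at order $1/(nT)$. Our complexity term $u$ appears under a square root, while the corresponding Kullback--Leibler term appears linearly in theirs.

The other close result is due to \citet{li}. They use a covering argument and martingale concentration to bound the conditional excess risk by $\tO(1/\sqrt{nT})$ for full histories. Their proof needs a stability estimate for the influence of each example on later predictions. Ours needs no such estimate.

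\medskip
\noindent\textbf{Extension of Theorem \ref{thm:upper} to other problems.} Section \ref{app:upper} uses only the window, the inclusion $\Theta\subset[-B,B]^D$, and the conclusion of Lemma \ref{lem:regular}. It therefore covers every loss that is bounded and Lipschitz in $\theta$, which is the extension described by \citet{liu}.

\section{In-Context Learning under a Limited Number of Tasks}\label{sec:lower}

A longer sequence reveals more about its own task. It cannot reveal more about the task distribution than the task itself does. The next theorem turns this observation into a lower bound for the Transformer class.

\begin{theorem}\label{thm:lower}
Fix any architecture as in Section \ref{app:model}. There are $B,B_H,c>0$ with the following property. For each $n$ there are two data distributions, both with linear tasks $f(x)=w^\top x$, with densities for $x,w,\sigma,\epsilon$, and satisfying Assumption \ref{ass:input}, such that for all $S,T\ge1$ and every estimator $\tilde\theta$ with values in $\Theta$,
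\[
\mathbb P\Big(R(\tilde\theta)-R(\theta^*)\ge c/\sqrt n\Big)\ge\frac14
\]
under at least one of the two distributions.
\end{theorem}

To see that this contradicts \eqref{eq:claim}, take $\tilde\theta=\hat\theta$ and $\delta=1/5$, fix $n$ and $S$, and let $T\to\infty$. The right side of \eqref{eq:claim} tends to zero, while $c/\sqrt n$ is unchanged. One of the two distributions is bad for infinitely many $T$, so even a distribution-dependent constant would not rescue \eqref{eq:claim}. On the other hand, \eqref{eq:new} is always $\tO(1/\sqrt n)$, so the two theorems match up to logarithms.

\medskip
\noindent\textbf{Proof sketch.} We use two types of task that are mirror images of each other. Their equal mixture has two optimal Transformers, each favoring one type. Tilting the mixture by order $1/\sqrt n$ separates the risks of the two by the same order, but $n$ tasks do not reliably reveal the direction of the tilt. Section \ref{app:lower} has the details. Theorem \ref{thm:upper} does not depend on them.

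\section{Conclusion and Limitations}

The factor $\min\{S,T\}$ counts, up to a constant, the classes needed to split the training losses into conditionally independent groups. This gives an elementary proof of the context-window bound on the training tasks. On new tasks an additional term is unavoidable. Two limitations remain. First, we do not compute or optimize $C$ and $K$, which can be very large. Second, the lower bound is a worst-case statement about a class with small weights and large covariates, and it does not exclude faster rates under further assumptions.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Concentration under Local Dependence.} Splitting a sum with finite-range dependence into residue classes is an idea of \citet[Section 5]{hoeffding}. \citet{janson} extends it to dependency graphs, and \citet{survey} survey its use in learning theory. The union bound over a grid is standard. What we add is the observation that these tools suffice here.

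\paragraph{Regularity of Attention.} Viewing attention through averages over the tokens comes from the measure-theoretic treatments of \citet{vuckovic} and \citet{castin}. Covering bounds for softmax Transformers are also known: \citet{seo} use a recursive parameter-sensitivity estimate, and \citet{furuya} obtain covers independent of the context length. Lemma \ref{lem:regular} is a qualitative statement of the same kind, with a proof that avoids tracking constants.

\paragraph{Training Tasks and New Tasks.} The split into within-task and between-task errors goes back to \citet{baxter}. \citet{li} distinguish our two risks under the names multitask risk and transfer risk, and they note that a random task couples all the elements of a sequence. \citet{wakayama} obtain a separate task-level term for uniform attention and squared loss. \citet{lucas} prove lower bounds for meta-learning with few tasks in a different model. Our lower bound combines Le Cam's two-point method \citep[Chapter 2]{tsybakov} with the known principle that distinct risk minimizers force slow rates \citep{mendelson,lecue}. We know of no earlier counterexample to \eqref{eq:claim}.

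\section{Transformer Model}\label{app:model}

The \emph{architecture} consists of the depth $L$, the number of heads $M$, the token dimension $d\ge2$, and the widths $d_{\rm key}$ and $d_{\rm mlp}$. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. A prompt is read as a list of tokens $z_1,\dots,z_q\in\R^d$, in which a label $y$ is encoded as $ye_1$. Write $s(b)=\log(1+e^b)$ for the softplus function.

\begin{definition}[Transformer]
Each of the $L$ layers has its own weights. It applies an attention block to all tokens simultaneously, followed by a perceptron block:
\begin{align}
z_j&\mapsto z_j+\sum_{h=1}^M\frac{\frac1q\sum_{k=1}^q\exp(g^h_{jk})\,W^h_Vz_k}{\frac1q\sum_{k=1}^q\exp(g^h_{jk})},
\qquad g^h_{jk}=\langle W_K^hz_k,W_Q^hz_j\rangle,\label{eq:att}\\
z_j&\mapsto z_j+A_2\,\mathrm{ReLU}(A_1z_j).\label{eq:mlp}
\end{align}
Here $W_Q^h,W_K^h\in\R^{d_{\rm key}\times d}$, $W_V^h\in\R^{d\times d}$, and $A_1,A_2^\top\in\R^{d_{\rm mlp}\times d}$. If $v$ is the last token after layer $L$, the output is $\TF_\theta(H)=(p_1^\top v,\ s(p_2^\top v))$, with $p_1,p_2\in\R^d$. The vector $\theta\in\R^D$ lists the entries of all the matrices and of $p_1,p_2$.
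\end{definition}

Formula \eqref{eq:att} is ordinary softmax attention, since the factors $1/q$ cancel.

\subsection{Assumptions}

\begin{assumption}\label{ass:theta}
$\Theta$ is the set of parameters for which every weight matrix has Frobenius norm at most $B$ and $\|p_1\|_2,\|p_2\|_2\le B$. In particular, $\Theta$ is a compact subset of $[-B,B]^D$.
\end{assumption}

\begin{assumption}\label{ass:input}
Almost surely $\|x_t\|_2\le B_H$ and $|y_t|\le B_H$. Prompts and labels obeying these bounds are called \emph{admissible}.
\end{assumption}

\section{Proofs of the Results in the Main Paper}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
Write $N=nT$. Fix $\theta$ and condition on the tasks, so that the $N$ pairs $(x_t^{(i)},y_t^{(i)})$ are independent. Partition the indices into the classes
\[
I_j=\{(i,t):t\equiv j\ (\mathrm{mod}\ m)\},\qquad j=1,\dots,m.
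\]
The loss $\ell_{i,t}(\theta)$ depends only on pairs $\max\{1,t-S\},\dots,t$ of sequence $i$. Two distinct indices in one class either belong to different sequences or have times at least $S+1$ apart. The losses in a class thus depend on disjoint sets of pairs, and so they are independent.

By Lemmas \ref{lem:regular} and \ref{lem:hoeffding}, the sum over $I_j$ is within $C\sqrt{2|I_j|u}$ of its conditional mean, except with probability $2e^{-u}$. Summing over $j$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:within}
|r(\theta)-R_n(\theta)|\le\frac CN\sum_{j=1}^m\sqrt{2|I_j|u}\le C\sqrt{\frac{2mu}N},
\end{equation}
except with probability $2me^{-u}$. This probability bound holds for almost every choice of tasks, and hence also unconditionally. Next, Lemma \ref{lem:hoeffding} applied to the independent centered variables $R_{\tau_i}(\theta)-R(\theta)\in[-V,V]$ gives
\begin{equation}\label{eq:between}
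|R_n(\theta)-R(\theta)|\le V\sqrt{2u/n},
\end{equation}
except with probability $2e^{-u}$.

Cut $[-B,B]^D$ into $N^D$ cubes of side $2B/N$, and choose a point of $\Theta$ in each cube that meets $\Theta$. Then \eqref{eq:within} and \eqref{eq:between} hold at all chosen points, except with probability at most $N^D\cdot2(m+1)e^{-u}=\delta$. By Lemma \ref{lem:regular}, each of $r,R_n,R$ varies by at most $2KB/N$ within a cube. On this event, therefore,
\[
\sup_\Theta|r-R_n|\le\varepsilon/2,\qquad\sup_\Theta|r-R|\le\varepsilon/2+V\sqrt{2u/n}.
\]
Finally, $r(\hat\theta)\le r(\theta)$ implies $\Phi(\hat\theta)-\Phi(\theta)\le2\sup_\Theta|r-\Phi|$ for every function $\Phi$ and every $\theta\in\Theta$. Taking $\Phi=R_n$ and $\Phi=R$ proves \eqref{eq:cond} and \eqref{eq:new}. The stated order of $\varepsilon$ follows from $m\le2\min\{S,T\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

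\begin{proof}
The radius $B\in(0,1]$ will be fixed in Step 3. Constants in $\cO(\cdot)$ depend only on $L$ and $M$.

\medskip
\noindent\textbf{Step 1: the distributions.} Each task has a type $\xi\in\{\pm1\}$. Given the type, let
\[
w=\frac\zeta{10}(e_1+\xi Be_2)+B^2U,\qquad x_t=e_1+\frac{\eta_t}{B}e_2+BU_t,
\]
and let $\sigma\sim\mathrm{Unif}[0,B]$ and $\epsilon_t\sim\mathrm{Unif}[-\sqrt3,\sqrt3]$. Here $\zeta,\eta_t$ are uniform signs, $U,U_t$ are uniform in the unit ball of $\R^d$, and $\zeta,\eta_t,U,U_t,\sigma,\epsilon_t$ are all independent. Then $x_t,w,\sigma,\epsilon_t$ have densities, $\|x_t\|_2\le3/B$, and
\begin{equation}\label{eq:label}
\Big|y_t-\frac\zeta5\mathbf 1\{\eta_t=\xi\}\Big|\le\frac B5+3B+\sqrt3B\le5B.
\end{equation}
Assumption \ref{ass:input} therefore holds with $B_H=6/B$. The two distributions $Q_+$ and $Q_-$ are defined by
\[
Q_\pm(\xi=1)=\frac{1\pm\alpha}2,\qquad\alpha=\frac1{2\sqrt n}.
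\]
Let $R^\xi$ be the risk on a new task of type $\xi$, and put $\bar R=(R^++R^-)/2$ and $\Delta=(R^+-R^-)/2$. The new-task risk under $Q_\pm$ is $\bar R\pm\alpha\Delta$.

\medskip
\noindent\textbf{Step 2: reduction to two parameters.} Each attention head outputs a convex combination of the vectors $W_V^hz_k$, and $B^2\le MB$. Hence each of the $2L$ blocks moves every token by at most $MB$ times the largest current token norm. The final token $v$ therefore satisfies
\[
\|v-x_t\|_2\le\big((1+MB)^{2L}-1\big)B_H=\cO(1).
\]
Set $a=p_1^\top e_2/B$ and $b=p_2^\top e_2/B$. As $\theta$ ranges over $\Theta$, the pair $(a,b)$ ranges over all of $[-1,1]^2$. Since $\|p_1\|_2,\|p_2\|_2\le B$,
\[
p_1^\top v=a\eta_t+\cO(B),\qquad p_2^\top v=b\eta_t+\cO(B).
\]
The loss is a smooth function of $(p_1^\top v,p_2^\top v,y_t)$, and these three numbers are $\cO(1)$. Using \eqref{eq:label} and averaging over $\zeta$ and $\eta_t$, we get, uniformly in $\theta,S,T$,
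\begin{equation}\label{eq:approx}
R^\xi(\theta)=F^\xi(a,b)+\cO(B),\qquad
F^\xi(a,b)=\frac12\sum_{\eta=\pm1}\left[\log s(b\eta)+\frac{a^2+\mathbf 1\{\eta=\xi\}/25}{2s(b\eta)^2}\right].
\end{equation}

\medskip
\noindent\textbf{Step 3: an optimum for the equal mixture favors one type.} The half-sum and half-difference of $F^+$ and $F^-$ are
\[
\bar F=\frac12\log\big(s(b)s(-b)\big)+\frac{a^2+1/50}4\big(s(b)^{-2}+s(-b)^{-2}\big),\qquad
G=\frac{s(b)^{-2}-s(-b)^{-2}}{200}.
\]
The function $G$ vanishes only when $b=0$. No minimizer of $\bar F$ on $[-1,1]^2$ has $b=0$, because $s(1)=1.3132\ldots$ and $s(-1)=0.3132\ldots$ give
\[
\bar F(0,1)<-0.38<\log\log2\le\bar F(a,0).
\]
By compactness, the absolute constant
\[
\gamma=\min_{[-1,1]^2}\big(\bar F-\min\bar F+|G|\big)
\]
is positive. Fix $B$ so small that the error in \eqref{eq:approx} is at most $\gamma/6$. This choice does not depend on $n,S,T$. Let $\theta_0$ minimize the continuous function $\bar R$ over $\Theta$. At the corresponding $(a,b)$ we have $\bar F-\min\bar F\le\gamma/3$, and so $|G|\ge2\gamma/3$. Thus $|\Delta(\theta_0)|\ge\gamma/2$.

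\medskip
\noindent\textbf{Step 4: its mirror image favors the other type.} Let $J=I_d-2e_2e_2^\top$. Define $\theta'$ from $\theta$ by the substitutions
\[
(W_Q,W_K,W_V,A_1,A_2,p_1,p_2)\mapsto(W_QJ,\,W_KJ,\,JW_VJ,\,A_1J,\,JA_2,\,Jp_1,\,Jp_2)
\]
in every head and layer. Then $\theta'\in\Theta$, and \eqref{eq:att}--\eqref{eq:mlp} give $\TF_{\theta'}(JH)=\TF_\theta(H)$, where $J$ acts on each token. The map $(w,x_t)\mapsto(Jw,Jx_t)$ preserves the labels and the covariate law, and it exchanges the laws of the two types. Also, $J$ fixes the label tokens. Hence $R^\pm(\theta')=R^\mp(\theta)$, so $\theta_0'$ also minimizes $\bar R$, and $\Delta(\theta_0')=-\Delta(\theta_0)$.

It follows that both functions $\bar R\pm\alpha\Delta$ have minimum at most $\bar R(\theta_0)-\alpha\gamma/2$. Writing $\mathcal E_\pm$ for the excess risk under $Q_\pm$, we obtain
\begin{equation}\label{eq:sep}
\mathcal E_+(\theta)+\mathcal E_-(\theta)\ge2\bar R(\theta)-2\bar R(\theta_0)+\alpha\gamma\ge\alpha\gamma\qquad\text{for all }\theta\in\Theta.
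\end{equation}

\medskip
\noindent\textbf{Step 5: the data do not determine the tilt.} Let $\mu_\pm$ be the law of $(\xi_1,\dots,\xi_n)$ under $Q_\pm$. Summing over $\{\pm1\}^n$ gives $\sum\sqrt{\mu_+\mu_-}=(1-\alpha^2)^{n/2}$. By Cauchy--Schwarz,
\[
\mathrm{TV}(\mu_+,\mu_-)=\frac12\sum\big|\sqrt{\mu_+}-\sqrt{\mu_-}\big|\big(\sqrt{\mu_+}+\sqrt{\mu_-}\big)
\le\sqrt{1-(1-\alpha^2)^n}\le\alpha\sqrt n=\frac12.
\]
Given the types, the data have the same law under $Q_+$ and $Q_-$, and so does $\tilde\theta$. The event $A=\{\mathcal E_+(\tilde\theta)\ge\alpha\gamma/2\}$ therefore satisfies $Q_+(A)+Q_-(A^c)\ge1/2$, and one of these two probabilities is at least $1/4$. On $A^c$, \eqref{eq:sep} gives $\mathcal E_-(\tilde\theta)\ge\alpha\gamma/2$. The theorem follows with $c=\gamma/4$.
\end{proof}

\section{Proof of Lemma \ref{lem:regular}}\label{app:lemma}

\begin{proof}
Call a family of maps from $\Theta$ to a fixed Euclidean space \emph{regular} if its members have a common bound and a common Lipschitz constant. Two operations preserve regularity.
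\begin{enumerate}
\item[(i)] Averaging any finite number of members. The same two constants still work.
\item[(ii)] Applying a fixed, everywhere defined, locally Lipschitz map to $\theta$ and a fixed number of members of regular families. The arguments stay in one closed ball, on which the map is bounded and Lipschitz.
\end{enumerate}
At each stage of the network, regard the tokens as functions of $\theta$. Collect them into one family, over all positions in all admissible prompts of all lengths. At the input these functions are bounded constants, so the family is regular.

Suppose that the family entering an attention block is regular. By (ii), so are the families of $g^h_{jk}$, of $\exp(g^h_{jk})$, and of $\exp(g^h_{jk})W^h_Vz_k$. In particular, $|g^h_{jk}|\le\kappa$ for one constant $\kappa$. By (i), the numerators and denominators in \eqref{eq:att} are regular. The denominators are at least $e^{-\kappa}$, so the division agrees with the locally Lipschitz map $(a,b)\mapsto a/\max\{b,e^{-\kappa}\}$. By (ii), the family leaving the block is regular. The perceptron block \eqref{eq:mlp} is itself an instance of (ii).

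By induction, the family of final tokens $v$ is regular. The admissible labels $y$ are bounded constants, and the loss
\[
\log s(p_2^\top v)+\frac{(y-p_1^\top v)^2}{2s(p_2^\top v)^2}
\]
is a smooth function of $(\theta,v,y)$, because $s$ is smooth and positive. A last application of (ii) yields $C$ and $K$. The families above are determined by the architecture, $B$ and $B_H$, so the constants depend on nothing else.
\end{proof}

\section{Technical Lemma}

\begin{lemma}[{\citealp[Theorem 2]{hoeffding}}]\label{lem:hoeffding}
Let $X_1,\dots,X_k$ be independent random variables with values in $[-a,a]$, not necessarily identically distributed. For every $u>0$,
\[
\mathbb P\bigg(\Big|\sum_{i=1}^k(X_i-\E X_i)\Big|>a\sqrt{2ku}\bigg)\le2e^{-u}.
\]
\end{lemma}

\end{document}
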